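# Identifiability of verbal autopsy probbases from a sum and a product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of cause-specific answer probabilities from unlabelled questionnaires when the frequencies of the latent causes are known. The main result of Liley, Higgins and Cowan is that three conditionally independent blocks of questions almost always suffice, provided each block is large enough. Their proof rests on Kruskal's theorem. We give a self-contained proof from one determinant: the data fix both the sum and the product of the linear forms describing a block, and hence the forms themselves. No eigenvectors, rank inequalities or tensor uniqueness theorems are used. We also show that a companion statement on pairwise imputation fails as printed, and prove in its place the statement on full imputation which they left open.

## 1 Introduction

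Suppose that a death has one of $r\ge2$ unobserved causes, and that an interview with relatives (a *verbal autopsy*, or VA) yields answers to $s$ questions. The matrix of probabilities of a positive answer to each question under each cause is called the *probbase*. We ask whether it is determined by the distribution of the answers together with the frequencies of the causes.

Liley, Higgins and Cowan [1] show that it almost always is, if the questions fall into three conditionally independent blocks of size at least $r$. They state this result in two forms, one for the posterior probabilities of the causes ('coherence') and one for the probbase ('three-way agreement'). We prove both, with the same block sizes and the same classes of competitors, as Theorem 2 and Theorem 3(i). The whole argument is Lemma 1 followed by two substitutions.

Two neighbouring statements in [1] need amendment. The orthogonality in the result on two-way agreement must be weighted by the cause frequencies (Theorem 3(ii)). The result on pairwise imputation fails for $r\ge3$, although its conjectured counterpart for full imputation is true (Theorem 4). The main proof does not depend on either point.

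In section 1.1 we explain the idea and why two blocks are too few. Section 2 compares earlier proofs, section 3 states the results, and section 4 discusses their scope. Proofs are in Appendix A1.

### 1.1 General heuristics and main assumption

Let $D\in\{d_1,\dots,d_r\}$ be the cause and $A\in\{0,1,NA\}^s$ the answers, with the questions partitioned into nonempty blocks $B_\ell$. Put $\pi_j=\mathbb P(D=d_j)$, and let $L_\ell$ be the $3^{|B_\ell|}\times r$ matrix with entries $L_\ell(a,j)=\mathbb P(A_{B_\ell}=a\mid D=d_j)$.

**Assumption 1.** The blocks are conditionally independent given the cause:
$$\mathbb P(A=a,\,D=d_j)=\pi_j\prod_\ell L_\ell(a_{B_\ell},j).$$

The assumption is displayed in [1] for pairs of questions, but this is the form used in its derivations.

With two blocks, we can strengthen the dependence of one block on the cause and weaken that of the other without changing anything observable. This recovers the necessity of a third block, noted in [1].

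**Theorem 1 (Non-identifiability).** *For almost every distribution satisfying Assumption 1 with two blocks, there is another with the same laws of $A$ and of $D$ but a different probbase.*

With three blocks, regard the joint probabilities of cause $j$ and the answers in the first block as the coefficients of a linear form. The *sum* of these $r$ forms is an observed marginal distribution. Their *product* is, up to a constant, the determinant of an observed matrix whose rows and columns come from the other two blocks. The product fixes the forms up to scale and order, the sum fixes the scales, and the known values $\pi_j$ fix the order.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\Pi=\operatorname{diag}(\pi)$ and $p(a_T)=\mathbb P(A_T=a_T)$ for $T\subseteq[s]$. The block containing question $k$ is $B(k)$, and $A_{-T}$ denotes the answers outside $T$. The all-ones column vector is $\mathbf 1$, and $\Delta_r$ is the set of probability vectors of length $r$. The probbase $q$ has entries $q_{kj}=\mathbb P(A_k=1\mid D=d_j)$, and $q_\ell$ consists of its rows in $B_\ell$.

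'Almost all' refers to Lebesgue measure on the product of simplices containing $\pi$ and the columns of the $L_\ell$. We call a distribution satisfying Assumption 1 *regular* if:

- the $\pi_j$ are positive and distinct, and every $L_\ell$ has positive entries;
- any $r$ rows of any one of the matrices $L_\ell$ or $q_\ell$ are linearly independent.

Almost all distributions are regular (Appendix A1.1). From section 3 onwards there are three blocks, except in the proof of Theorem 1.

## 2 Related work

Kruskal's theorem [2] is the usual route to identifiability of latent class models [3], and is the route taken in [1]. It has been reproved by Rhodes [4], by Lovitz and Petrov [5], and recently by Bhargava, Schulman and Sivan [6] and by Taveira Blomenhofer and Lovitz [7].

Only the case of full-rank factors is needed here. It goes back to Jennrich and Harshman [8], and has two standard short proofs.

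- The *spectral* proof chooses an invertible combination of slices and deduces that the rival factors have full rank. It then diagonalises quotients of slices simultaneously and matches the joint eigenspaces. See [4, Lemma 1 and Corollary 2] and [9, Theorem 3].
- The *rank* proof shows that the rank-one matrices from either decomposition span the space of slices. It then classifies the rank-one members of that space and solves for the third factor. See [10] and [11, Appendix B].

Both leave scalings and a permutation, which must then be removed for the present application.

### 2.1 Relation to our argument

Lemma 1 can be deduced from any of these results, so our contribution is its proof. Determinants have a long history in this setting. A determinantal equation underlies the latent class estimator of Lazarsfeld and Dudman, developed by Anderson [12]. Kayal [13] recovers a sum of powers of linear forms by factorising its Hessian determinant, and this is the closest precedent for our key step. The varieties of low-rank slices used in [7] are a geometric relative.

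We combine that factorisation with the known marginals, normalised so that they prescribe the sum of the factors. Nothing then has to be established about the rival decomposition beforehand: not its rank, its column spaces, or its space of slices. No slice is inverted or diagonalised, and no rank-one matrices are classified.

The rotational ambiguity in Theorem 3(ii) is familiar from factor analysis. Liu, Hsu, Ravikumar and Risteski [14] found a contrast like that in Theorem 4 for hidden Markov models. There, pairwise predictions fail to identify the parameters, while predicting two observations from a third succeeds.

## 3 Theoretical analysis

### 3.1 Coherence

Write $V_j(a_{B_\ell})=\mathbb P(D=d_j\mid A_{B_\ell}=a_{B_\ell})$. Since $V_j(a_{B_\ell})p(a_{B_\ell})=\pi_jL_\ell(a_{B_\ell},j)$, Assumption 1 shows that $\hat V=V$ solves
$$p(a)=\sum_{j=1}^r\pi_j^{-2}\prod_{\ell=1}^3\hat V_j(a_{B_\ell})\,p(a_{B_\ell})\qquad\text{for all }a.\tag{1}$$
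There is no other solution, as stated in [1, section 3.2]:

**Theorem 2.** *Suppose that $3^{|B_\ell|}\ge r$ for each $\ell$. For every regular distribution, and hence for almost all distributions, vectors $\hat V(a_{B_\ell})\in\Delta_r$ satisfy (1) if and only if $\hat V(a_{B_\ell})=V(a_{B_\ell})$ for all $\ell$ and $a_{B_\ell}$.*

### 3.2 Two-way and three-way comparison

For $t\in\{2,3\}$, the $t$-way agreement of a candidate probbase $\hat q$ is
$$R_t(\hat q)=\sum_{k_1,\dots,k_t}\Big[\mathbb P(A_{k_1}=\dots=A_{k_t}=1)-\sum_j\pi_j\,\hat q_{k_1j}\cdots\hat q_{k_tj}\Big]^2,$$
where $k_1,\dots,k_t$ lie in distinct blocks. Assumption 1 gives $R_t(q)=0$. Candidates range over $Q=\{\hat q\in(0,1)^{s\times r}:\hat q\pi=q\pi\}$.

**Theorem 3.** *Suppose that $|B_\ell|\ge r$ for each $\ell$. For every regular distribution, and hence for almost all distributions:*

*(i) the unique minimiser of $R_3$ on $Q$ is $q$;*

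*(ii) the minimisers of $R_2$ on $Q$ are exactly the matrices $qS\in Q$ with $S\Pi S^T=\Pi$.*

The condition in (ii) says that $\Pi^{-1/2}S\Pi^{1/2}$ is orthogonal. The statement in [1, section 3.4] has $S$ itself orthogonal, although the proof there works with $q\Pi^{1/2}$. We check after the proof that the weighting cannot be omitted.

### 3.3 Imputation error

We recall the definitions of [1, section 3.3]. A *VA algorithm* assigns a vector $V(a_T,\hat q)\in\Delta_r$ to partial answers $a_T$ and a candidate $\hat q\in(0,1)^{s\times r}$. It imputes answer $k$ by
$$F_k(a_T,\hat q)=\sum_j\hat q_{kj}V_j(a_T,\hat q).$$
The *imputation error* $I(\hat q,V)$ is the expected logarithmic loss of $F_k(A_{-B(k)},\hat q)$ as a prediction of the event $A_k=1$, averaged over $k$. The *pairwise* error $I^{\ell,m}$ is defined in the same way after discarding the questions outside $B_\ell\cup B_m$.

The algorithm is *calibrated* if $V(a_{-B_\ell},q)$ is the true posterior for each $\ell$. It is *partly calibrated at* $\hat q$ if some distribution satisfying Assumption 1 has probbase $\hat q$, posteriors $V(\cdot,\hat q)$, and the true laws of $D$ and of each $A_{B_\ell}$. Let $\mathcal Q$ be the set of such $\hat q$ for which $\hat q$ and the three matrices $(V_j(a_{B_\ell},\hat q))$ have rank $r$.

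It is asserted in [1] that, for a calibrated algorithm, $q$ is almost always the only minimiser of $I^{1,2}+I^{1,3}+I^{2,3}$ on $\mathcal Q$. The same statement for $I$ is posed there as open. The first does not hold for all calibrated algorithms, but the second does.

**Theorem 4.** *Consider a regular distribution with $|B_\ell|\ge r$ for each $\ell$.*

*(i) If $r\ge3$, there is a calibrated algorithm for which $I^{1,2}+I^{1,3}+I^{2,3}$ has infinitely many minimisers on $\mathcal Q$, one of which is $q$.*

*(ii) If $V$ is calibrated, and is partly calibrated at $\hat q\ne q$, then $I(\hat q,V)>I(q,V)$.*

## 4 Discussion

### 4.1 Summary of findings

Each hypothesis of the main result has a single role. Full rank makes the determinant nonzero, the marginals remove the scalings, and distinct cause frequencies remove the permutation. The last of these cannot be dropped, since two causes of equal frequency can be exchanged without altering the laws of $A$ and $D$.

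### 4.2 Wider scope

Our argument uses full rank in all three blocks, which the hypotheses of [1] provide. The theorems of Jennrich and Kruskal also allow some factors of lower rank. A later revision of [1] uses Kruskal's theorem to treat such blocks, and we do not address that extension. Nor do we consider estimation from finite samples.

## A1 Proofs

### A1.1 Relating to section 1

**Almost all distributions are regular.** Regularity requires finitely many polynomials in the parameters to be nonzero. The zero set of a nonzero polynomial is null, so it suffices that none vanishes identically on the parameter space. This is clear for $\pi_j$, $\pi_i-\pi_j$ and $L_\ell(a,j)$.

For a minor on $r$ chosen rows of $L_\ell$, let cause $j$ always produce the $j$th chosen string. For a minor on $r$ chosen rows of $q_\ell$, let cause $j$ always produce '1' at the $j$th chosen question and '0' elsewhere. In each case the minor equals 1. ∎

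**Proof of Theorem 1.** Write $L_\ell=p_\ell\mathbf 1^T+E_\ell$ with $p_\ell=L_\ell\pi$, so that $E_\ell\pi=0$ and $\mathbf 1^TE_\ell=0$. The law of $A$ is the matrix
$$L_1\Pi L_2^T=p_1p_2^T+E_1\Pi E_2^T.$$
It is unchanged on replacing $(E_1,E_2)$ by $(tE_1,t^{-1}E_2)$. If the $L_\ell$ are positive and $t$ is near 1, the new columns are still probability vectors. For $k\in B_1$, the replacement multiplies $q_{k1}-q_{k2}$ by $t$, and this difference is almost always nonzero. ∎

### A1.2 Relating to identifiability

**Lemma 1.** *Let $w_1,\dots,w_r$ be distinct nonzero reals. For $\ell\in[3]$, let $U_\ell$ and $\hat U_\ell$ be real $n_\ell\times r$ matrices such that $U_\ell$ has rank $r$ and $\hat U_\ell\mathbf 1=U_\ell\mathbf 1$. If*
$$\sum_jw_j\,U_1(a,j)U_2(b,j)U_3(c,j)=\sum_jw_j\,\hat U_1(a,j)\hat U_2(b,j)\hat U_3(c,j)$$
*for all $a,b,c$, then $\hat U_\ell=U_\ell$ for each $\ell$.*

**Proof.** Read columns as linear forms, with a separate set of variables for each $\ell$. The columns of each $U_\ell$ are independent, so after invertible linear changes of variables they are the first $r$ variables of their set. Call these $x_j$, $y_j$ and $z_j$. Let $f_j(x)$, $g_j(y)$ and $h_j(z)$ be the columns of $\hat U_1$, $\hat U_2$ and $\hat U_3$. The hypothesis becomes
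$$\sum_jw_j\,x_jy_jz_j=\sum_jw_j\,f_jg_jh_j.\tag{2}$$
Comparing coefficients of $y_bz_c$ for $b,c\in[r]$ gives
$$\operatorname{diag}(w_jx_j)=G\operatorname{diag}(w_jf_j)H^T,$$
where $G_{bj}$ is the coefficient of $y_b$ in $g_j$ and $H_{cj}$ is that of $z_c$ in $h_j$. Taking determinants,
$$x_1\cdots x_r=\det G\,\det H\cdot f_1\cdots f_r.$$
By unique factorisation of polynomials, $f_j=\lambda_jx_{\sigma(j)}$ for some scalars $\lambda_j$ and permutation $\sigma$. The condition $\hat U_1\mathbf 1=U_1\mathbf 1$ says that $\sum_jf_j=\sum_jx_j$, so every $\lambda_j$ is 1.

By symmetry, $g_j=y_{\tau(j)}$ and $h_j=z_{\rho(j)}$ for permutations $\tau$ and $\rho$. Each side of (2) now has exactly one monomial with coefficient $w_j$. Hence $x_jy_jz_j=x_{\sigma(j)}y_{\tau(j)}z_{\rho(j)}$, and all three permutations are the identity. ∎

**Proof of Theorem 2.** We saw that $V$ satisfies (1). If $\hat V$ does too, apply Lemma 1 with
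$$w_j=\pi_j^{-2},\qquad U_\ell(a,j)=V_j(a)p(a),\qquad\hat U_\ell(a,j)=\hat V_j(a)p(a),$$
where $a$ ranges over the answers to $B_\ell$. The matrix $U_\ell=L_\ell\Pi$ has rank $r$, and both matrices have row sums $p(a)>0$. So $\hat V=V$. ∎

**Proof of Theorem 3.** Since $q\in Q$ and $R_t(q)=0$, the minimisers of $R_t$ on $Q$ are its zeros.

(i) If $\hat q\in Q$ and $R_3(\hat q)=0$, apply Lemma 1 with
$$w_j=\pi_j^{-2},\qquad U_\ell=q_\ell\Pi,\qquad\hat U_\ell=\hat q_\ell\Pi.$$
The matrix $U_\ell$ has rank $r$, and the row sums agree because $\hat q\pi=q\pi$. So $\hat q=q$.

(ii) Put $X_\ell=q_\ell\Pi^{1/2}$ and $\hat X_\ell=\hat q_\ell\Pi^{1/2}$. Then $R_2(\hat q)=0$ means that $\hat X_\ell\hat X_m^T=X_\ell X_m^T$ whenever $\ell\ne m$. The right side has the same $r$-dimensional column space as $X_\ell$. The $r$ columns of $\hat X_\ell$ must therefore span exactly this space, so $\hat X_\ell=X_\ell O_\ell$ for a square matrix $O_\ell$.

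Cancelling the full-rank factors gives $O_\ell O_m^T=I_r$ for $\ell\ne m$. Any two of the $O_\ell$ are inverse to the transpose of the third, so all three equal one orthogonal matrix $O$. Thus $\hat q=qS$ with $S=\Pi^{1/2}O\Pi^{-1/2}$, and $S\Pi S^T=\Pi$. Conversely, $S\Pi S^T=\Pi$ gives $(qS)\Pi(qS)^T=q\Pi q^T$, so $R_2(qS)=0$. ∎

**The weighting is needed.** For $r\ge3$, let $O\ne I_r$ be a small rotation fixing the vector $(\sqrt{\pi_j})_j$. Then $S=\Pi^{1/2}O\Pi^{-1/2}$ satisfies
$$S\Pi S^T=\Pi,\qquad S\pi=\pi,\qquad\mathbf 1^TS=\mathbf 1^T.\tag{3}$$
So $qS$ lies in $Q$ and minimises $R_2$, and it determines $S$ because $q$ has rank $r$. If $S$ were orthogonal, it would commute with $\Pi$ and so be diagonal. Then $S\pi=\pi$ would force $S=I_r$, a contradiction.

### A1.3 Relating to imputation

For $\theta\in(0,1)$, the function $-\theta\log u-(1-\theta)\log(1-u)$ has its unique minimum at $u=\theta$. All answer strings have positive probability. So an imputation error takes its least value over all prediction rules exactly when every prediction it uses satisfies
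$$F_k(a_T,\hat q)=\mathbb P(A_k=1\mid A_T=a_T).\tag{4}$$
Suppose that $\hat q$ and $V(a_T,\hat q)$ are the probbase and posterior of some distribution satisfying Assumption 1, and that $T$ is a union of blocks not containing $k$. By conditional independence, the left side of (4) is then the conditional probability under that distribution. In particular, for a calibrated algorithm, $I$ takes its least value at $q$.

**Proof of Theorem 4(i).** Let $q_\ell^+$ be a left inverse of $q_\ell$. For $\hat q$ near $q$, the matrices $L_\ell q_\ell^+\hat q_\ell$ are positive. Normalise their columns to sum to 1, and let $V(\cdot,\hat q)$ be the posterior under the distribution with these block matrices and prior $\pi$. Define $V$ arbitrarily for other $\hat q$. This algorithm is calibrated, and is smooth near $q$.

Take any $S$ near $I_r$ satisfying (3). At $\hat q=qS$ the block matrices are $L_\ell S$, whose columns already sum to 1. The resulting distribution has probbase $qS$, since each row of $q_\ell$ is a fixed sum of rows of $L_\ell$. Its one-block and two-block laws are the true ones:
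$$L_\ell S\pi=L_\ell\pi,\qquad(L_\ell S)\Pi(L_mS)^T=L_\ell\Pi L_m^T.$$
The rank conditions hold because $S$ is invertible, so $qS\in\mathcal Q$. Moreover, (4) holds whenever $T$ is a single block not containing $k$. Each of these infinitely many matrices $qS$ therefore minimises all three pairwise errors. ∎

**Proof of Theorem 4(ii).** Let $V$ be partly calibrated at $\hat q$, through a distribution with block matrices $L'_\ell$ and answer probabilities $p'$. We suppose that $I(\hat q,V)\le I(q,V)$, so that (4) holds, and show that $\hat q_1=q_1$. The other blocks follow by symmetry.

Let $b$ and $c$ range over the answers to $B_2$ and $B_3$. Write $\hat v(b,c)=V((b,c),\hat q)$, and let $v(b,c)$ be the true posterior:
$$v_i(b,c)=\pi_iL_2(b,i)L_3(c,i)/p(b,c).$$
By (4), $\hat q_1\hat v(b,c)=q_1v(b,c)$. The vectors $v(b,c)$ span $\mathbb R^r$, because $L_2$ has rank $r$ and $L_3$ is positive. Hence $q_1=\hat q_1M$ for an $r\times r$ matrix $M$, and both $\hat q_1$ and $M$ have rank $r$. It follows that $\hat v=Mv$. As $v$ and $\hat v$ are probability vectors, $\mathbf 1^TM=\mathbf 1^T$.

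Put $K(b,c)=p'(b,c)/p(b,c)\ge0$. Multiplying $\hat v=Mv$ by $p'(b,c)$ gives
$$\pi_jL'_2(b,j)L'_3(c,j)=K(b,c)\sum_iM_{ji}\,\pi_iL_2(b,i)L_3(c,i),\tag{5}$$
where both sides vanish if $p'(b,c)=0$. No row or column of $K$ is zero, since $p'$ and $p$ have the same one-block marginals.

We claim that $K$ has rank one. Let $W$ and $W'$ be the column spaces of $L_2$ and $L'_2$, viewed as spaces of functions of $b$, with products taken pointwise. Applying $M^{-1}$ to (5) and dividing by $\pi_iL_3(c,i)$ shows that $K(\cdot,c)W\subseteq W'$ for each $c$. The positive function $\kappa=\sum_cK(\cdot,c)$ thus satisfies $\kappa W\subseteq W'$, and equality holds by dimension. So, for fixed $c$, multiplication by $\varphi=K(\cdot,c)/\kappa$ maps $W$ into itself.

We now use a device familiar from the theory of products of linear codes [15]. If $\varphi$ were not constant, one of its nonempty level sets would contain at most half of the $3^{|B_2|}\ge2r$ strings. The indicator of that set is a polynomial in $\varphi$, so its product with $L_2(\cdot,1)$ lies in $W$. This product is nonzero and has at least $r$ zeros, which contradicts the independence of any $r$ rows of $L_2$. Hence $K(b,c)=\kappa(b)\gamma(c)$ for some function $\gamma$, which is positive because no column of $K$ is zero.

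Dividing (5) by $K$ now shows that $L_2\operatorname{diag}(M_{j1}\pi_1,\dots,M_{jr}\pi_r)L_3^T$ has rank at most one. Since $L_2$ and $L_3$ have rank $r$, each row of $M$ has at most one nonzero entry. As $M$ is invertible with unit column sums, it is a permutation matrix.

Finally, agreement of the marginals on $B_1$ gives $\hat q_1\pi=q_1\pi=\hat q_1M\pi$, so $M\pi=\pi$. The $\pi_j$ are distinct, so $M=I_r$ and $\hat q_1=q_1$. ∎
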